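# Approximation Algorithms for Editing Graphs into Dense Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster editing asks for the fewest edge insertions and deletions that turn a graph into disjoint cliques. Since cliques are often too strict a model, Guo et al. introduced versions in which a cluster is an $s$-plex, an $s$-defective clique, an average-$s$-plex or a $\mu$-clique. We determine which of these problems have constant-factor approximations. The starting point is to read a minimum-degree requirement as a family of fairness constraints, one for each vertex.

- If a cluster of size $k$ must have minimum degree $f(k)\ge k/\lambda$, we give an $O(\log\lambda)$-approximation in time polynomial in the graph alone. The ratio is $O(\log s)$ for $s$-plexes and $O(1)$ for highly connected clusters.
- For every fixed $s$, we get ratio $2+\epsilon$ for $s$-plexes and $s$-defective cliques, and $3+\epsilon$ for average-$s$-plexes. All three problems are APX-hard.
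- For every fixed $\mu\in(0,1)$, the $\mu$-clique problem is NP-hard to approximate within $n^{1-\delta}$.

When $s$ is part of the input, the Small-Set Expansion Hypothesis rules out a constant ratio for $s$-plexes.

## 1 Introduction

A common way to cluster a similarity graph is to change as few adjacencies as possible so that every connected component is dense. When dense means complete, this is *cluster editing*, or *correlation clustering* [6]. Communities in biological and social networks usually miss some edges, and cluster editing charges for every one of them.

Guo, Komusiewicz, Niedermeier and Uhlmann [16] therefore proposed editing into *$s$-plexes*, where each vertex may miss $s-1$ other members of its cluster. Guo, Kanj, Komusiewicz and Uhlmann [15] added three models that bound the total number of missing edges. Hartuv and Shamir [18] use *highly connected* clusters, where each vertex is adjacent to more than half of its cluster.

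These editing problems have been studied through parameterized algorithms and heuristics. To our knowledge, their approximability has remained open. Algorithms for cluster editing do not carry over, for two reasons. **(1)** Missing edges can be free. A clique minus a perfect matching is already a 2-plex, but its cluster editing cost is linear in $n$. **(2)** A valid cluster can be sparse, since any graph on $s$ vertices is an $s$-plex. As a result, the problem contains graph partitioning with exact size limits.

We approach both through the fair correlation clustering algorithm of Ahmadian and Negahbani [2]. Their linear program (LP) bounds the share of each protected group in a cluster, and the groups may overlap arbitrarily. If the LP ball around a vertex violates such a bound, then the LP already pays enough at that vertex to make it a singleton. We give each vertex its own group, namely its non-neighbors. Their argument then removes every vertex whose ball is large compared with its degree. What remains can be cut into dense pieces, and we show that dense pieces can be partitioned at a loss independent of their size.

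### 1.1 Our Result

Our main result is an LP-rounding algorithm for any nondecreasing degree requirement $f$. Its ratio is $O(\log\lambda)$, where $\lambda=\max_{k\ge2} k/f(k)$, and its clusters meet the requirement exactly (Theorem 1). If insertions are forbidden, it gives a bicriteria guarantee (Corollary 2).

For fixed $s$, a slower algorithm removes the dependence on $s$ from the ratio (Theorem 4). Theorem 5 gives the lower bounds in the following table.

| Cluster model | Ratio | Lower bound |
|---|---|---|
| $s$-plex, $s\ge2$ in the input | $O(\log s)$ | as hard as Balanced Cut |
| $\gamma$-quasi-clique, $\gamma$ in the input | $O(\log(2/\gamma))$ | as hard as Balanced Cut |
| highly connected | $O(1)$ | |
| $s$-plex or $s$-defective clique, $s$ fixed | $2+\epsilon$ | APX-hard |
| average-$s$-plex, $s$ fixed | $3+\epsilon$ | APX-hard |
| $\mu$-clique, $\mu$ fixed | | $n^{1-\delta}$ |

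We do not determine the best constant for fixed $s$. We also do not prove that $\log s$ is the optimal order, although ratio $o(\log s)$ would improve on Räcke's $O(\log n)$ bound [21] for Balanced Cut.

### 1.2 Related Work

**Relaxed clusters.** The papers [15, 16] prove NP-hardness of their four problems and study them with the number of edits as a parameter; see also the survey [11]. Edge deletion into highly connected clusters has been studied in the same way [7, 19]. Cluster editing itself is APX-hard [9] and has a 1.387-approximation [14].

**Graph partitioning.** The closest approximation results concern $k$-Edge Separator, where every component must have at most $k$ vertices. Lee [20] obtains ratio $O(\log k)$ by rounding a spreading metric [12] with the random partition of [8], and then applying Räcke's method to each piece. We follow this two-phase plan. Our pieces can be arbitrarily large, so both phases must depend only on the ratio of size to degree. For the second phase we combine the trees of [13] with the passage from distances to capacities in [3, 21]. Ignoring the small scales in such trees is an idea from embeddings with slack [1].

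**Local search.** The outer loop for fixed $s$ follows the factor-2 local searches for $k$-Edge Separator [17] and cluster editing [10]. For $s=1$, its search step corresponds to the approximate dual separation of García-Soriano and Schohn [14].

## 2 Problem Definition and Preliminaries

The input is a simple graph $G=(V,E)$ with $n\ge2$ vertices. A vertex $v$ has degree $d_v$, neighborhood $N(v)$ and closed neighborhood $N[v]$. For $C\subseteq V$, let $\partial(C)$ count the edges leaving $C$, and let $\mathrm{miss}(C)$ count the non-adjacent pairs in $C$. For a partition $\mathcal P$, let $\mathrm{cut}(\mathcal P)$ count the edges between parts, and let $\mathcal P(v)$ be the part containing $v$. We write $z_+=\max\{z,0\}$.

**Definition 1.** Let $s\ge1$ be an integer and let $\gamma,\mu\in(0,1]$. A graph on $k$ vertices is

- an *$s$-plex* if its minimum degree is at least $k-s$;
- a *$\gamma$-quasi-clique* if its minimum degree is at least $\gamma(k-1)$;
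- *highly connected* if $k=1$ or its minimum degree exceeds $k/2$;
- an *$s$-defective clique* if it misses at most $s$ edges;
- an *average-$s$-plex* if its average degree is at least $k-s$;
- a *$\mu$-clique* if its average degree is at least $\mu(k-1)$.

Once a model is chosen, we call its graphs *valid*. The *editing problem* asks for the fewest insertions and deletions that make every component valid. Its optimum is $\mathrm{OPT}$.

**Definition 2.** A *degree requirement* is a nondecreasing integer function $f$ on $\{1,\dots,n\}$ with $f(1)=0$ and $1\le f(k)\le k-1$ for $k\ge2$. In *$f$-Editing*, a graph on $k$ vertices is valid if its minimum degree is at least $f(k)$. We put $\lambda=\max_{k\ge2}k/f(k)$, so $\lambda\ge2$.

We work with a simpler objective. *Penalties* are nondecreasing integer functions $\pi_v$ with $\pi_v(1)=0$ and $\pi_v(k)\ge(f(k)-d_v)_+$. They are *standard* if equality holds throughout. Define
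$$\Phi(\mathcal P)=\mathrm{cut}(\mathcal P)+\sum_{v\in V}\pi_v(|\mathcal P(v)|).$$
Fix a partition $\mathcal Q$ minimizing $\Phi$.

**Fact 1.** For standard penalties, $\Phi(\mathcal Q)\le2\,\mathrm{OPT}$, and any partition $\mathcal P$ yields a solution with at most $3\Phi(\mathcal P)$ edits.

*Proof.* Consider the components of an optimal solution. All edges between them are deleted, and a vertex $v$ in a component of size $k$ receives at least $\pi_v(k)$ new edges. Each insertion serves two vertices, which gives the first claim.

Given $\mathcal P$, delete the edges between parts. The degree deficit of $v$ is now at most its penalty plus the number of deleted edges at $v$. Fill all deficits by insertions inside the parts, which is possible because $f(k)\le k-1$. If a part remains disconnected, its components are valid because $f$ is nondecreasing. ∎

In a finite pseudometric, let $B(u,r)$ be the closed ball of radius $r$ around $u$. The procedure $\mathrm{Carve}(R)$ picks $r\in[R/2,R]$ uniformly and orders the points at random. It assigns each point to the first point within distance $r$ of it. The resulting parts have diameter at most $2R$.

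**Fact 2** ([8, 13]). If $\mathrm{dist}(u,v)\le R/4$, then $\mathrm{Carve}(R)$ separates $u$ and $v$ with probability at most
$$\frac{2\,\mathrm{dist}(u,v)}{R}\,\ln\frac{|B(u,2R)|}{|B(u,R/4)|}.$$

*Proof.* List the points as $w_1,w_2,\dots$ by distance to the set $\{u,v\}$. The pair is separated only if the first point in the random order that captures one of them misses the other. For $w_j$ to be this point, $r$ must lie in an interval of length at most $\mathrm{dist}(u,v)$, and $w_j$ must precede $w_1,\dots,w_{j-1}$. This has probability at most $2\,\mathrm{dist}(u,v)/(Rj)$.

A point within $R/4$ of $\{u,v\}$ captures both, and a point farther than $R$ captures neither. So it suffices to sum over $|B(u,R/4)|<j\le|B(u,2R)|$. ∎

## 3 The Dense Cluster Editing Algorithm

The algorithm first rounds an LP to obtain singletons and dense pieces. It then splits each piece by dynamic programming on trees.

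### 3.1 An LP Formulation

The variable $x_{uv}$ indicates that $u$ and $v$ are separated, and $a_u$ counts insertions at $u$.
$$
\begin{aligned}
\min\quad&\sum_{uv\in E}x_{uv}+\sum_{u\in V}a_u\\
\text{s.t.}\quad&\sum_{v\ne u}(1-x_{uv})\le\lambda\Big(a_u+\sum_{v\in N(u)}(1-x_{uv})\Big)\quad\forall u\in V,\qquad(1)\\
&x\text{ is a pseudometric with values in }[0,1],\qquad a\ge0.
\end{aligned}
$$
When $a_u=0$, constraint (1) says that non-neighbors form at most a $1-1/\lambda$ share of the other vertices in the cluster of $u$. This is the fairness constraint of [2] for the group $V\setminus N[u]$, imposed at $u$ only.

Let $(x,a)$ be an optimal solution, with value $\mathsf{LP}$. The *share* of $u$ is $\mathsf{LP}(u)=a_u+\sum_{v\in N(u)}x_{uv}$. The shares sum to at most $2\,\mathsf{LP}$.

**Fact 3.** $\mathsf{LP}\le3\Phi(\mathcal Q)$.

*Proof.* Take the 0/1 pseudometric of $\mathcal Q$, and let $a_u$ be the penalty of $u$ plus the number of cut edges at $u$. If $k=|\mathcal Q(u)|\ge2$, the right side of (1) is $\lambda(d_u+\pi_u(k))\ge\lambda f(k)\ge k$. If $k=1$, the left side is zero. The objective is at most $3\Phi(\mathcal Q)$. ∎

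### 3.2 The Algorithm

Let $T_u=\{v:x_{uv}\le1/2\}$. Following [2], we apply a density test and a proportion test:
$$\sum_{v\in N(u)}x_{uv}\le\frac{d_u}{32}\qquad\text{and}\qquad|T_u|\le5\lambda d_u .$$
A vertex that fails either test is *degenerate*.

A *routed tree* for a connected graph $H$ is a tree $T$ on $V(H)$, together with a path $p(t)$ in $H$ between the ends of each tree edge $t$. Tree edges need not be edges of $H$. Let $\mathrm{cap}(t)$ count the edges of $H$ between the two components of $T-t$. For $e\in E(H)$ and $F\subseteq E(T)$, define
$$\mathrm{load}_T(e)=\sum_{t:\,e\in p(t)}\mathrm{cap}(t),\qquad\mathrm{val}(T,F)=\sum_{t\in F}\mathrm{cap}(t)+\sum_{v\in V(H)}\pi_v(k_v),$$
where $k_v$ is the size of the component of $v$ in $T-F$. The penalties are always those of the original graph $G$.

**Algorithm 1.**

1. Solve the LP and run $\mathrm{Carve}(1/4)$ on $(V,x)$.
2. Move every degenerate vertex into a singleton.
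3. While some vertex $u$ of a non-singleton part has fewer than $d_u/3$ neighbors in that part, move $u$ into a singleton.
4. Split all parts into connected components. Call this partition $\mathcal S$, and call its non-singleton parts *pieces*.
5. For each piece $S$, build the routed trees of Lemma 2 for $G[S]$. Find the pair $(T,F)$ of least value, and replace $S$ by the components of $T-F$.
6. Return the resulting partition $\mathcal P$.

### 3.3 The Main Result

**Theorem 1.** For any degree requirement and any penalties, Algorithm 1 runs in randomized polynomial time and satisfies $\mathbb E\,\Phi(\mathcal P)\le O(\log\lambda)\,\Phi(\mathcal Q)$. Consequently, $f$-Editing has an algorithm that always returns a feasible solution and has expected cost $O(\log\lambda)\,\mathrm{OPT}$.

**Corollary 1.** Editing into $s$-plexes, $\gamma$-quasi-cliques and highly connected graphs can be approximated within $O(\log(s+1))$, $O(\log(2/\gamma))$ and $O(1)$, respectively. Here $s$ and $\gamma$ may be part of the input.

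**Corollary 2.** Let $\mathrm{OPT}_{\rm del}$ be the optimum for $f$ when only deletions are allowed, and let $0<\epsilon<1$. In randomized polynomial time one can partition $V$ so that each part $C$ induces minimum degree at least $(1-\epsilon)f(|C|)$, cutting $O(\epsilon^{-2}\lambda^2\log\lambda)\,\mathrm{OPT}_{\rm del}$ edges in expectation.

## 4 Analysis

Theorem 2 bounds the cost inside the pieces, and Theorem 3 bounds the cost of forming them. Both compare with the same partition $\mathcal Q$, so the two logarithmic losses add.

### 4.1 Non-degenerate Pieces

Throughout this subsection, $H=G[S]$ is connected, has $h\ge2$ vertices and $m$ edges, and has minimum degree at least $h/\Lambda$, where $\Lambda\ge2$. Let $\mathrm{cut}_S(\mathcal Q)$ count the edges of $H$ cut by $\mathcal Q$.

**Theorem 2.** Step 5 runs in polynomial time. The number of edges it cuts inside $S$, plus the resulting penalties on $S$, has expectation at most
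$$O(\log\Lambda)\,\mathrm{cut}_S(\mathcal Q)+\sum_{v\in S}\pi_v(|\mathcal Q(v)|).$$

Räcke's theorem gives this bound with $\log h$ in place of $\log\Lambda$. To remove the dependence on $h$, we let each vertex pay for all small scales out of the lengths of its own edges.

**Lemma 1.** Let $\rho=640+96\ln(2\Lambda)$. Given positive lengths $\ell_e$ on $E(H)$, one can sample in polynomial time a routed tree with
$$\mathbb E\sum_e\ell_e\,\mathrm{load}_T(e)\le\rho\sum_e\ell_e.$$

*Proof.* Let $\mathrm{dist}$ be the shortest-path metric. Choose integers $i_0<i_1$ such that $2^{i_0+1}$ is below every positive distance and $2^{i_1}$ is at least the diameter. Run $\mathrm{Carve}(2^i)$ for $i_0\le i<i_1$, and use the partition $\{S\}$ for $i=i_1$. The *cells of level $i$* form the common refinement of the partitions with index at least $i$. They have diameter at most $2^{i+1}$, and at level $i_0$ they are singletons.

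Fix an order on $S$, and call the first vertex of a cell its *leader*. Whenever a cell and its parent have different leaders, join the two leaders and route this edge along a shortest path. Every vertex but the first gets exactly one edge to an earlier vertex, so we obtain a tree $T$. Give each tree edge the length of its route, and write $\mathrm{dist}_T$ for the tree metric. Exchanging sums gives
$$\sum_e\ell_e\,\mathrm{load}_T(e)=\sum_{t=yz\in E(T)}\mathrm{cap}(t)\,\mathrm{dist}(y,z)=\sum_{uv\in E(H)}\mathrm{dist}_T(u,v).$$

Fix an edge $uv$ and put $D=\mathrm{dist}(u,v)\le\ell_{uv}$. Let $i$ be the largest index whose partition separates $u$ and $v$. Both reach the leader of their common cell of level $i+1$ within tree distance $\sum_{j\le i}2^{j+2}\le2^{i+3}$. Hence
$$\mathbb E\,\mathrm{dist}_T(u,v)\le16\sum_i2^i\Pr[\mathrm{Carve}(2^i)\text{ separates }u,v].$$

Let $r_u$ be twice the average length of the edges of $H$ at $u$. By Markov's inequality, $|B(u,r_u)|\ge h/(2\Lambda)$. The indices with $2^i<4(D+r_u)$ contribute at most $128(D+r_u)$. By Fact 2, the remaining indices contribute at most
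$$32D\sum_{i:\,2^i\ge4(D+r_u)}\ln\frac{|B(u,2^{i+1})|}{|B(u,2^{i-2})|}\le96D\ln(2\Lambda).$$
Here the sum splits into three telescoping sums, and every ball in it contains $B(u,r_u)$.

Summing over the edges and using $\sum_u\deg_H(u)\,r_u=4\sum_e\ell_e$ completes the proof. ∎

**Lemma 2.** One can sample in polynomial time routed trees $T_1,\dots,T_J$ such that $L=\max_e\frac1J\sum_j\mathrm{load}_{T_j}(e)$ has expectation $O(\log\Lambda)$.

*Proof.* Every load is at most $W=hm$. Put $J=Wm$ and start with all lengths equal to 1. In round $j$, draw $T_j$ by Lemma 1 and multiply each $\ell_e$ by $1+\mathrm{load}_{T_j}(e)/W$. The lengths keep polynomial bit size.

By Lemma 1, the final total length has expectation at most $m(1+\rho/W)^J$. Since $1+y\ge2^y$ on $[0,1]$, the final total length is also at least $2^{JL/W}$. Jensen's inequality gives
$$\mathbb E L\le\frac{W}{J\ln2}\Big(\ln m+\frac{J\rho}{W}\Big)\le\frac{1+\rho}{\ln2}.\qquad∎$$

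*Proof of Theorem 2.* If an edge of $H$ joins two components of $T-F$, it is counted in $\mathrm{cap}(t)$ for some $t\in F$. So the cost of Step 5 is at most the value of the chosen pair.

Let $F_j$ consist of the edges of $T_j$ whose ends lie in different parts of $\mathcal Q$. Each component of $T_j-F_j$ lies inside a part of $\mathcal Q$, so its penalties are at most those of $\mathcal Q$. The route of every $t\in F_j$ contains an edge cut by $\mathcal Q$. Therefore
$$\frac1J\sum_j\sum_{t\in F_j}\mathrm{cap}(t)\le\frac1J\sum_j\ \sum_{e\in E(H)\text{ cut by }\mathcal Q}\mathrm{load}_{T_j}(e)\le L\,\mathrm{cut}_S(\mathcal Q),$$
and Lemma 2 gives the bound.

To minimize $\mathrm{val}(T,F)$, root $T$. For $i\le k$, let $A[v,i,k]$ be the least cost within the subtree of $v$ when the component of $v$ has $i$ vertices there. These $i$ vertices pay the penalty for size $k$, and all other components pay for their true size. A child $c$ is either cut off, at cost $\mathrm{cap}(vc)+\min_{k'}A[c,k',k']$, or joined with the same $k$. The children are combined by a knapsack recurrence on $i$, and the answer is $\min_kA[\mathrm{root},k,k]$. ∎

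### 4.2 Degenerate Vertices

**Theorem 3.** Every piece $S$ induces a connected graph of minimum degree at least $|S|/(15\lambda)$. Moreover,
$$\mathbb E\,\mathrm{cut}(\mathcal S)\le3\big(64+8\ln(10\lambda)\big)\,\mathsf{LP}.$$

We first use the charging argument of [2]: a vertex that fails a test pays for its own isolation.

**Lemma 3.** Every degenerate vertex $u$ has $d_u\le32\,\mathsf{LP}(u)$.

*Proof.* This is immediate if $d_u=0$ or the density test fails. Otherwise $|T_u|-1>4\lambda d_u$. Every vertex of $T_u\setminus\{u\}$ contributes at least $1/2$ to the left side of (1). Hence $2\lambda d_u<\lambda(a_u+d_u)$, so $a_u>d_u$. ∎

For the other vertices, the two tests together bound the growth of balls.

**Lemma 4.** If $u$ is not degenerate, Step 1 cuts an edge $uv$ with probability at most $8\ln(10\lambda)\,x_{uv}$.

*Proof.* If $x_{uv}>1/16$, the bound exceeds 1. Otherwise we apply Fact 2 with $R=1/4$. The density test and Markov's inequality give $|B(u,1/16)|\ge d_u/2$. The proportion test gives $|B(u,1/2)|\le5\lambda d_u$. ∎

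*Proof of Theorem 3.* A vertex $u$ of a piece $S$ is not degenerate, and $S$ has $x$-diameter at most $1/2$. So $|S|\le|T_u|\le5\lambda d_u$. By Step 3, $u$ has at least $d_u/3\ge|S|/(15\lambda)$ neighbors in $S$.

By Lemmas 3 and 4, Steps 1 and 2 cut at most $(64+8\ln(10\lambda))\mathsf{LP}$ edges in expectation. For Step 3, count the pairs $(v,e)$ in which $e$ is a cut edge at $v$ and $v$ has not yet been moved by Step 3. Initially this count is twice the number of cut edges. Moving a vertex $u$ with $j<d_u/3$ neighbors in its part cuts $j$ edges, creates $j$ pairs and destroys $d_u-j\ge2j$ pairs. So Step 3 at most triples the cut. Step 4 cuts no edge. ∎

### 4.3 Proof of Theorem 1

*Proof of Theorem 1.* Apply Theorem 2 to each piece with $\Lambda=15\lambda$. Singletons pay no penalty, so
$$\mathbb E\,\Phi(\mathcal P)\le\mathbb E\,\mathrm{cut}(\mathcal S)+O(\log\lambda)\,\Phi(\mathcal Q).$$
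The first term is $O(\log\lambda)\Phi(\mathcal Q)$ by Theorem 3 and Fact 3. The claim for $f$-Editing follows from Fact 1. ∎

*Proof of Corollary 1.* A component with $k\ge2$ vertices has no isolated vertex. So for $s$-plexes we may take $f(k)=\max\{1,k-s\}$ for $k\ge 2$, which gives $\lambda\le s+1$. For quasi-cliques, $f(k)=\lceil\gamma(k-1)\rceil$ gives $\lambda\le2/\gamma$.

For highly connected graphs take $f(k)=\min\{k-1,\lfloor k/2\rfloor+1\}$, so $\lambda=2$. This relaxes the model only by allowing components that are single edges, and we delete these at the end. Such a component either meets one of our edits, or is a component of $G$ and so meets an edit of every feasible solution. An edit meets at most two of these components. The extra cost is therefore at most twice our cost plus $2\,\mathrm{OPT}$. ∎

*Proof of Corollary 2.* Let $\pi_v(k)=n$ if $f(k)>d_v$, and $\pi_v(k)=0$ otherwise. Then $\Phi(\mathcal Q)\le\mathrm{OPT}_{\rm del}$. Run Algorithm 1 and isolate every vertex that pays a penalty, which does not increase $\Phi$.

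Consider a remaining part $C$ of size $k\ge2$, and put $\phi=f(k)\ge k/\lambda$. All its vertices have $d_v\ge\phi$. Let $Z$ consist of those with at least $\epsilon\phi/2$ edges leaving $C$.

- If $|Z|\le\epsilon\phi/2$, isolate the vertices of $Z$. The others keep at least $(1-\epsilon)\phi$ neighbors, and the cost is at most $k|Z|\le2\lambda\,\partial(C)/\epsilon$.
- Otherwise $\partial(C)\ge\epsilon^2\phi^2/4$. Break $C$ into singletons, at cost at most $k^2/2\le2\lambda^2\partial(C)/\epsilon^2$.

Summing over the parts gives the bound. ∎

## 5 Constant Ratios for Fixed $s$

**Theorem 4.** For all fixed $s\ge1$ and $\epsilon>0$, there are deterministic polynomial-time algorithms with ratio $2+\epsilon$ for $s$-plexes and $s$-defective cliques, and ratio $3+\epsilon$ for average-$s$-plexes.

Let $\mathrm{ins}(C)$ be the fewest insertions that make $G[C]$ valid. It equals $(\mathrm{miss}(C)-s)_+$ for defective cliques and $(\mathrm{miss}(C)-\lfloor(s-1)|C|/2\rfloor)_+$ for average plexes. For $s$-plexes, the pairs left missing form a largest subgraph of the complement with degrees at most $s-1$, which can be found by $b$-matching. In all three models,
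$$\mathrm{miss}(C)-s|C|\le\mathrm{ins}(C)\le\mathrm{miss}(C).\qquad(2)$$
Put $\beta=3/2$ for average plexes and $\beta=1$ otherwise, and define $w(X)=\beta\,\partial(X)+\mathrm{ins}(X)$.

**Fact 4.** If $H$ is valid and $c$ edges of $H$ leave $A\subseteq V(H)$, then at most $(\beta-1)c$ insertions make $H[A]$ valid. In particular, the components of a valid graph are valid.

*Proof.* Plexes and defective cliques are closed under induced subgraphs. For average plexes, let $a=|A|$ and $b=|V(H)|-a$. If $a\le s$ or $b=0$, then $H[A]$ is valid. Otherwise $H[A]$ misses at most $(s-1)(a+b)/2-(ab-c)$ edges. The number of insertions needed is thus at most
$$\big(\lceil(s-1)b/2\rceil-ab+c\big)_+\le(c-ab/2)_+\le c/2,$$
where the last step uses $c\le ab$. ∎

We maintain a partition together with insertions that make each part valid. The edges between parts are deleted. Let $q_v$ be half the number of edits at $v$, and write $q(X)=\sum_{v\in X}q_v$. The current cost is $q(V)$.

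**Lemma 5.** For any $X\subseteq V$, we can make $X$ a part while changing the cost by at most $w(X)-q(X)$.

*Proof.* Remove the vertices of $X$ from their parts and undo all insertions that meet $X$. Complete $X$ with $\mathrm{ins}(X)$ insertions. Repair the old parts by Fact 4, charging $\beta-1$ to each edge of the old edited graph that leaves $X$.

An old edit inside $X$ now saves 1. An old insertion leaving $X$ saves at least $2-\beta\ge1/2$. An edge of $G$ leaving $X$ costs at most $\beta$ if it had been kept, and costs $0\le\beta-1/2$ if it had been deleted. Adding these amounts proves the bound. ∎

**Lemma 6.** Fix $s$ and $\epsilon\in(0,1]$. If some set $C$ has $q(C)>(1+\epsilon)w(C)$, then a set $X$ with $q(X)>w(X)$ can be found in polynomial time.

*Proof.* We generate polynomially many candidates and test each one. Singletons are candidates, so we may assume that $b_v:=\beta d_v-q_v\ge0$ for all $v$. Define
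$$g(X)=\beta\,\partial(X)+\mathrm{miss}(X)-q(X)=\sum_{v\in X}b_v+\sum_{\{u,v\}\subseteq X}c_{uv},$$
where $c_{uv}=-2\beta$ on edges and $c_{uv}=1$ on non-edges. Thus $|c_{uv}|\le3$. By (2), any $X$ with $g(X)<0$ is an answer.

Write $k=|C|$ and $w=w(C)$. By (2),
$$\sum_{u\in C}|N[u]\triangle C|=\partial(C)+2\,\mathrm{miss}(C)\le2w+2sk.$$
So some closed neighborhood $A$ has $r:=|A\triangle C|\le2w/k+2s$.

**Case $w\le2sk/\epsilon$.** Here $r\le6s/\epsilon$. We list all sets that differ from a closed neighborhood in at most $6s/\epsilon$ vertices, and $C$ is among them.

In the two remaining cases $sk<\epsilon w/2$, and therefore
$$g(C)\le w+sk-q(C)<-\epsilon w/2\qquad\text{and}\qquad r\le3w/k.$$

**Case $2sk/\epsilon<w\le\epsilon k^2/54$.** Since $g$ is quadratic, every set $Y$ of size $r$ satisfies
$$\Big|g(A\triangle Y)-g(A)-\sum_{v\in Y}\big(g(A\triangle\{v\})-g(A)\big)\Big|\le3\binom r2.$$
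Try all $A$ and $r$, and let $Y$ consist of the $r$ vertices with the smallest values of $g(A\triangle\{v\})$. Comparing $Y$ with $A\triangle C$ gives
$$g(A\triangle Y)\le g(C)+3r^2\le g(C)+27w^2/k^2<0.$$

**Case $w>\max\{2sk/\epsilon,\ \epsilon k^2/54\}$.** Put $\eta=\epsilon^2/216$, so $g(C)<-2\eta k^2$. We have $(1+\epsilon)w<q(C)\le\beta\sum_{v\in C}d_v\le w+\beta k^2$. Hence $w\le3k^2/(2\epsilon)$ and $\sum_{v\in C}d_v\le w+k^2\le3k^2/\epsilon$.

Sample $t=\lceil9/\eta\rceil$ vertices of $C$ independently and uniformly, and let $U$ be the union of their open neighborhoods. Then $\mathbb E|U|\le3tk/\epsilon$. Let $y_v=|N(v)\cap C|$. Since all $b_v\ge0$,
$$g(C\cap U)\le g(C)+3\sum_{v\in C\setminus U}y_v .$$
The last term has expectation $3\sum_{v\in C}y_v(1-y_v/k)^t\le3k^2/t$. By Markov's inequality, some sample has both $|U|\le9tk/\epsilon$ and $g(C\cap U)\le g(C)+9k^2/t<-\eta k^2$. We try all $n^t$ samples.

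We now use a theorem of Arora, Karger and Karpinski [5]. Consider a quadratic polynomial in $h$ binary variables, with quadratic coefficients $O(1)$ and linear coefficients $O(h)$ in absolute value. For fixed $\eta'>0$, it can be minimized within additive error $\eta'h^2$ in deterministic polynomial time.

Apply this to $g$ on the subsets of $U$, with each $b_v$ capped at $3|U|$. Capping does not raise the minimum, and a capped vertex can be dropped from the answer without raising its value. With $\eta'=\eta(\epsilon/9t)^2$ the error is at most $\eta k^2$, so we obtain a set $X$ with $g(X)<0$. ∎

*Proof of Theorem 4.* Start from singletons, and apply Lemma 5 as long as the procedure of Lemma 6 finds a set. Each move lowers an integer cost, so there are at most $n^2$ moves. The final solution is feasible by Fact 4.

At the end, $q(C)\le(1+\epsilon)w(C)$ for every $C$. Summing over the components of an optimal solution gives $q(V)\le2\beta(1+\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ proves the theorem. ∎

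## 6 Hardness

*Balanced Cut* asks for a minimum cut of an $h$-vertex multigraph with at most $2h/3$ vertices on each side. Under the Small-Set Expansion Hypothesis it has no constant-factor approximation [22, Corollary 3.6]. (Weights in those instances are removed by rounding, using parallel edges, and replacing each vertex by a heavily connected group.)

**Theorem 5.**

(a) For fixed rational $\mu\in(0,1)$ and fixed $\delta>0$, editing into $\mu$-cliques is NP-hard to approximate within $n^{1-\delta}$.

(b) Balanced Cut with $h$ vertices and $m$ edges reduces, preserving the approximation ratio, to editing into $s$-plexes with $s=O(hm)$. The same holds for $\gamma$-quasi-cliques with $1/\gamma=O(hm)$.

(c) For every fixed $s$, each problem of Theorem 4 is NP-hard to approximate within some constant greater than 1.

*Proof of (a).* As in the hardness proof for balanced partitioning [4], we start from the strongly NP-hard problem 3-Partition. We are given integers $a_1,\dots,a_{3t}\in(K/4,K/2)$ in unary, with sum $tK$, and must split them into $t$ groups of sum $K$.

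Let $\nu=\sqrt\mu$, let $D\ge t$ be even, and put $M=\lceil8D/\mu\rceil$. Let $Q$ be the least positive integer with $Q-1\ge\nu(Q+KM)$, and put $L=Q+KM$. By minimality, $Q<\nu L+2$. The graph is a disjoint union of the following gadgets:

- $t$ cliques of size $Q$;
- for each $i$, the $(D/2)$-th power of a cycle on $Ma_i$ vertices, which is $D$-regular.

Every gadget is $D$-edge-connected.

On a yes-instance, assign one clique to each group and join it to each item of that group by one edge. This uses $3t$ edits. Each component has $L$ vertices and degree sum at least $Q(Q-1)\ge\mu L^2$, so it is valid.

On a no-instance, suppose fewer than $D$ edits suffice. Then no gadget is split. A component with $j$ cliques and items of total size $b$ has $k=jQ+bM$ vertices. Some component has either $b>jK$, or $b=jK$ and $j\ge2$, since otherwise the components would solve the instance. In both cases $k\ge\sqrt j\,L+M$, where the second case uses $L\ge3M$. Hence
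$$\sqrt j\,Q\le\nu(k-M)+2t\le\nu(k-M/2).$$
The degree sum of this component is at most $jQ^2+kD+2D\le\mu k(k-M/2)+2kD$. Its average degree is therefore at most $\mu k-2D<\mu(k-1)$, a contradiction.

The gap is $D/(3t)$, and $n=tL=O(tKD)$. Taking $D=2(tK)^c$ for a large constant $c$ makes the gap exceed $n^{1-\delta}$. ∎

*Proof of (b).* Put $K=\lfloor2h/3\rfloor$, $M=3m+2$ and $s=MK$. Replace each vertex by a clique of size $M$. Replace each edge by one edge between the corresponding cliques, so that these edges form a matching. Deleting a balanced cut leaves components with at most $s$ vertices, and these are $s$-plexes.

Conversely, consider an editing solution. We may assume it has at most $m$ edits, since otherwise every balanced cut is cheaper. Then no clique is split. Each clique contains a vertex that meets neither the matching nor an edit, and this vertex has degree $M-1$. Its component has at most $M-1+s$ vertices, and so contains at most $K$ cliques.

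This gives a partition of the multigraph into parts of size at most $K$, which cuts no more edges than there are edits. If some part has at least $h/3$ vertices, use it as one side. Otherwise, add parts to one side until it has at least $h/3$ vertices. Either way the cut is balanced.

For quasi-cliques take $\gamma=(M-1)/(MK-1)$. Degree $M-1$ then suffices exactly for components with at most $MK$ vertices, and the same proof applies. ∎

*Proof of (c).* Take a cluster editing instance on $n$ vertices with optimum $z$, and put $M=sn^2$. Replace each vertex by a clique of size $M$ and each edge by a complete bipartite graph. The new graph has cluster editing optimum $M^2z$. For the lower bound, restrict any clustering to one random vertex from each clique.

By (2), the optimum in each of our three models lies between $M^2z-snM=M^2(z-1/n)$ and $M^2z$. So the constant hardness gap for cluster editing [9] carries over. ∎

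## References

[1] I. Abraham, Y. Bartal, T-H. H. Chan, K. Dhamdhere, A. Gupta, J. Kleinberg, O. Neiman, A. Slivkins. Metric embeddings with relaxed guarantees. FOCS 2005.

[2] S. Ahmadian, M. Negahbani. Improved approximation for fair correlation clustering. arXiv:2206.05050, 2022.

[3] R. Andersen, U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.

[4] K. Andreev, H. Räcke. Balanced graph partitioning. *Theory Comput. Syst.*, 2006.

[5] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

[6] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[7] I. Bliznets, N. Karpov. Parameterized algorithms for partitioning graphs into highly connected clusters. MFCS 2017.

[8] G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.

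[9] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 2005.

[10] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, H. Zhang. Combinatorial correlation clustering. STOC 2024.

[11] C. Crespelle, P. G. Drange, F. V. Fomin, P. A. Golovach. A survey of parameterized algorithms and the complexity of edge modification. arXiv:2001.06867, 2020.

[12] G. Even, J. Naor, S. Rao, B. Schieber. Fast approximate graph partitioning algorithms. *SIAM J. Comput.*, 1999.

[13] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.

[14] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.

[15] J. Guo, I. A. Kanj, C. Komusiewicz, J. Uhlmann. Editing graphs into disjoint unions of dense clusters. *Algorithmica*, 2011.

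[16] J. Guo, C. Komusiewicz, R. Niedermeier, J. Uhlmann. A more relaxed model for graph-based data clustering: $s$-plex cluster editing. *SIAM J. Discrete Math.*, 2010.

[17] A. Gupta, E. Lee, J. Li, P. Manurangsi, M. Włodarczyk. Losing treewidth by separating subsets. SODA 2019.

[18] E. Hartuv, R. Shamir. A clustering algorithm based on graph connectivity. *Inf. Process. Lett.*, 2000.

[19] F. Hüffner, C. Komusiewicz, A. Liebtrau, R. Niedermeier. Partitioning biological networks into highly connected clusters with maximum edge coverage. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 2014.

[20] E. Lee. Partitioning a graph into small pieces with applications to path transversal. SODA 2017.

[21] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.

[22] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012; arXiv:1011.2586.
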